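# A Doubly Logarithmic Trade-off Between Speed and Spacing Errors in Platooning Under Attacked GPS Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small the speed and spacing errors of a platoon can be made simultaneously. The platoon consists of $N$ double integrators with an uncontrolled leader, worst-case bounded noise, secure relative measurements of accuracy $\mu$, and up to $b<N$ attacked GPS receivers. First, we show that any deterministic algorithm with bounded spacing error has speed error at least $(1-o(1))V_b$, where $V_b$ is an explicit multiple of $\sqrt b$. Then, we show that a speed guarantee $RV_b$ forces a spacing error of at least
$$2\mu\log_2\Big(1+\frac{\log_2 b}{\log_2(2+R)}\Big)-O(1).$$
Both bounds hold even for centralized nonlinear algorithms that know the attacked vehicles. Moreover, for large $b$ we design a multiscale algorithm that matches the second bound up to an additive constant. It uses unconstrained inputs and a communication range of order $R\sqrt b+N/\sqrt b$. It needs $R$ to exceed $1$ by a fixed margin if the attacked vehicles are known, and $\sqrt2$ otherwise. For every such fixed $R$, the optimal spacing error is therefore $2\mu\log_2\log_2 b+O(1)$.

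## I. Introduction

A platoon has two tasks: the followers should drive at the speed of the leader, and neighboring vehicles should keep a prescribed distance. Radars and cameras measure each gap securely, but their errors accumulate along the platoon. GPS stops this accumulation, but it can be jammed or spoofed. It is thus important to know how much accuracy an attack on GPS must cost.

He, Hashemi and Johansson [1] formulate this problem for one attacked vehicle. They combine two detectors, a saturated observer and a distributed controller, and obtain finite asymptotic bounds $\gamma_1$ and $\gamma_2$ on the speed and spacing errors. The architecture is extended to $b$ attacked vehicles in [2]. These are achievability results, and they leave open which pairs $(\gamma_1,\gamma_2)$ are possible.

Known limits on platooning mostly come from local feedback. Coherence under stochastic disturbances is studied in [3]. In [4], the spacing error is shown to grow linearly in $N$ for homogeneous controllers that use relative measurements and local communication. As noted there, that obstruction disappears with instantaneous communication and exact measurements.

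The closest arguments come from two other fields. In gradient clock synchronization, introduced in [5], the optimal offset between neighboring clocks is logarithmic in the network diameter [6]. Those clocks are first-order systems with bounded rates. Our spacing bound borrows from [5], [6] the idea of hiding errors on nested segments. Like those bounds, it uses measurement errors that can change abruptly; see [7] for slowly varying errors. In signal differentiation, the optimal accuracy of exact differentiators is determined in [8]. Our speed bound adapts the parabola argument of [8, Proposition 3.3], with bounded spacing in place of exactness.

This paper shows that the two objectives of [1] conflict, and quantifies the conflict as $b$ grows. To our knowledge, this trade-off has not been identified before. The contributions are as follows.

1. We prove lower bounds on $\gamma_1$, and on $\gamma_2$ in terms of $\gamma_1$, for all deterministic causal algorithms. A speed error of the optimal order $\sqrt b$ forces a spacing error of $2\mu\log_2\log_2 b-O(1)$, although every gap is measured securely to within $\mu$. A spacing error independent of $b$ requires a speed error of order at least $b^{1/2+\alpha}$ for some $\alpha>0$.

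2. We design an algorithm, with unconstrained inputs and a longer communication range than in [1], that matches the spacing bound up to an additive constant. For large $b$, it covers all speed guarantees that exceed a threshold by a fixed factor. The threshold is asymptotically optimal when the attacked vehicles are known, and within a factor $\sqrt2$ of optimal otherwise.

Section II states the problem and Section III presents the algorithm. Section IV gives the lower and upper bounds. Section V evaluates them numerically, and Section VI concludes. The longer proofs are in the Appendix.

### A. Notations

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. The superscripts $s$ and $v$ denote the first and second entries of a vector in $\mathbb R^2$. For a signal $f$, let $\nabla f(t)=f(t+1)-f(t)$. For a sequence $f=(f_i)$ indexed by vehicles, let $\|f\|_\infty=\sup_i|f_i|$ and $\operatorname{Lip}(f)=\sup_i|f_{i+1}-f_i|$.

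## II. Problem Formulation

### A. System model

We use the model of [1]. There are $N\ge3$ vehicles, and $x_i=[s_i,v_i]^T$ contains the position and speed of vehicle $i$. With sampling time $T>0$,
$$x_i(t+1)=\begin{pmatrix}1&T\\0&1\end{pmatrix}x_i(t)+\begin{pmatrix}0\\Tu_i(t)\end{pmatrix}+n_i(t).\tag{1}$$
The leader has $u_1\equiv0$, and the followers have inputs $u_i(t)\in\mathbb R$. The GPS and relative measurements of vehicle $i$ are
$$\begin{aligned}y_{i,i}(t)&=x_i(t)+a_i(t)+d_{i,i}(t), &&1\le i\le N,\\ y_{i-1,i}(t)&=x_i(t)-x_{i-1}(t)+d_{i-1,i}(t), &&2\le i\le N,\end{aligned}\tag{2}$$
where $a_i$ is the attack signal. We subtract the known desired offsets from all positions and measurements. The spacing error of link $(i-1,i)$ is then $s_i-s_{i-1}$.

**Assumption 1.** For known $\epsilon,\mu>0$, the noise satisfies $\|n_i(t)\|\le\epsilon$, $\|d_{i,i}(t)\|\le\mu$ and $\|d_{i-1,i}(t)\|\le\mu$. It is otherwise arbitrary.

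### B. Attack model

**Assumption 2.** There is a set $\mathcal A$ of at most $b$ vehicles such that $a_i\equiv0$ for $i\notin\mathcal A$. The other attack signals are arbitrary. The number $b$, with $1\le b\le N-1$, is known.

This is the attack model of [2], and [1] has $b=1$. In the *unknown case*, the algorithm is not told $\mathcal A$. In the *identified case*, it is told $\mathcal A$ at time zero, which models a perfect detector. Let
$$m=\begin{cases}\min\{N-1,\,2b+2\}&\text{in the unknown case},\\ \min\{N-1,\,b+2\}&\text{in the identified case}.\end{cases}$$
In both cases, $m\ge2$ and $b\le m\le4b$.

### C. Communication of vehicles

In each sampling period, the vehicles take their measurements, communicate once, and apply their inputs. With *range* $L$, a vehicle can send any message to all vehicles within $L$ places. By relaying, data sent at time $t$ can be used at distance $D\ge1$ at time $t+\lceil D/L\rceil-1$. The topology of [1] has range at most 2, and $L=N-1$ permits centralized control.

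An *algorithm* is any deterministic causal rule for computing the inputs. A *run* is a finite or infinite closed-loop trajectory whose noise and attack signals satisfy Assumptions 1–2. An algorithm *achieves* $(\gamma_1,\gamma_2)$ if every infinite run satisfies, for $2\le i\le N$,
$$\limsup_{t\to\infty}|v_i(t)-v_1(t)|\le\gamma_1,\qquad \limsup_{t\to\infty}|s_i(t)-s_{i-1}(t)|\le\gamma_2.\tag{3}$$

**Problem:** Determine $\Gamma(\gamma_1)$, the infimum of all $\gamma_2$ such that some algorithm with $L=N-1$ achieves $(\gamma_1,\gamma_2)$. We set $\Gamma(\gamma_1)=\infty$ if there is no such finite $\gamma_2$.

The answer is expressed through
$$V_k=4\sqrt{\frac{k\mu\epsilon}{T}},\qquad R=\frac{\gamma_1}{V_b},\qquad \Lambda(b,R)=\log\Big(1+\frac{\log b}{\log(2+R)}\Big).\tag{4}$$

## III. Co-design of Observer, Filters, and Controller

In this section, we estimate the motion that each follower would have without control, and then cancel it. Long spatial waves of this motion are estimated by slow filters, and short waves by fast filters. Throughout, let $\sigma=2\epsilon T+4\epsilon$.

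### A. Observer design

The observer is a set-membership central estimate [9]. Its analysis compares two candidate attack sets, as is usual in secure estimation [10].

Let $\mathcal X(t)$ be the set of vectors $z\in\mathbb R^N$ such that

- $|z_i-z_{i-1}-y^s_{i-1,i}(t)|\le\mu$ for all $i\ge2$;
- $|z_i-y^s_{i,i}(t)|\le\mu$ for all but at most $b$ indices $i$ in the unknown case, and for all $i\notin\mathcal A$ in the identified case.

Let $\hat p_i(t)$ be the midpoint of the infimum and the supremum of $z_i-z_1$ over $\mathcal X(t)$. It can be found by finitely many linear programs. We do not optimize this computation.

**Lemma 1.** Under Assumptions 1–2, $|\hat p_i(t)-(s_i(t)-s_1(t))|\le m\mu$.

*Proof.* The true position vector lies in $\mathcal X(t)$. Hence it suffices to show that the difference $f$ of any two elements of $\mathcal X(t)$ satisfies $|f_i-f_1|\le2m\mu$.

We have $\operatorname{Lip}(f)\le2\mu$, so $|f_i-f_1|\le2\mu(i-1)\le2\mu(N-1)$. Also, $|f_j|\le2\mu$ outside a set $B$, where $|B|\le2b$ in the unknown case and $|B|\le b$ in the identified case. If $\{1,\dots,i\}\subseteq B$, then $i-1\le|B|$ and we are done. Otherwise, let $j$ and $l$ be the first and last elements of $\{1,\dots,i\}\setminus B$. Then
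$$|f_i-f_1|\le2\mu(j-1)+4\mu+2\mu(i-l)\le2\mu(|B|+2).\qquad\blacksquare$$

Let $w_i$ be the displacement of vehicle $i$ caused by its own inputs. That is, $w_i(0)=w_i(1)=0$ and
$$w_i(t+2)-2w_i(t+1)+w_i(t)=T^2u_i(t).\tag{5}$$
The uncontrolled relative motion is $\xi_i=s_i-s_1-w_i$. By (1),
$$\nabla\xi_i=\big[T(v_i-v_1)-\nabla w_i\big]+n_i^s-n_1^s.$$
By (1) and (5), the bracket changes by $T(n_i^v-n_1^v)$ in one step. Thus, whatever the inputs, $f=\xi_i$ satisfies
$$|\nabla f(t)-\nabla f(t')|\le2\epsilon T|t-t'|+4\epsilon,\qquad t,t'\ge0.\tag{6}$$

We use two estimates of $\xi_i$:
$$g_i=\hat p_i-w_i,\qquad r_i=\sum_{j=2}^iy^s_{j-1,j}-w_i.\tag{7}$$
By Lemma 1 and (2), the errors $e^g=g-\xi$ and $e^r=r-\xi$ satisfy
$$\|e^g(t)\|_\infty\le m\mu,\qquad \operatorname{Lip}(e^r(t))\le\mu.\tag{8}$$

### B. Filter design

Set all signals to zero at negative times. Given integers $h\ge1$, $q\ge2$ and $\nu\ge1$, let $\lambda=q+(h-1)/2$ and define
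$$\begin{aligned}(Mf)(t)&=\frac1h\sum_{j=0}^{h-1}f(t-q-j),\\ (Ff)(t)&=(Mf)(t)+\frac{(Mf)(t)-(Mf)(t-2\nu\lambda)}{2\nu}.\end{aligned}\tag{9}$$
The average $M$ has mean delay $\lambda$. The second term of $F$ compensates this delay, and adds only $1/\nu$ to the noise gain.

**Lemma 2.** The following hold at all times $t\ge4\nu\lambda$.

1. If $|f|\le E$, then $|Ff|\le(1+1/\nu)E$ and $|\nabla Ff|\le(1+1/\nu)\,2E/h$.
2. If $f$ satisfies (6), then $|f-Ff|\le4\sigma\nu\lambda^2$ and $|\nabla(f-Ff)|\le4\epsilon T\lambda+8\epsilon$.

*Proof.* See Appendix A.

### C. Controller design

We split the estimates in a hierarchical piecewise linear basis [11]. Extend vectors in $\mathbb R^N$ to sequences by $f_i=f_N$ for $i>N$. This preserves (6) and (8).

Let $D_0>D_1>\dots>D_K=1$ be powers of two. Let $P_kf$ be the linear interpolant of $f$ on the grid $\{1,1+D_k,1+2D_k,\dots\}$, and let $Q_k=P_k-P_{k-1}$. Then $P_0+\sum_{k=1}^KQ_k$ is the identity.

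**Lemma 3.** For every bounded sequence $f$,
$$\begin{aligned}\|P_kf\|_\infty&\le\|f\|_\infty,\\ \operatorname{Lip}(P_kf)&\le\min\{\operatorname{Lip}(f),\ 2\|f\|_\infty/D_k\},\\ \|Q_kf\|_\infty&\le\min\{2\|f\|_\infty,\ D_{k-1}\operatorname{Lip}(f)\},\\ \operatorname{Lip}(Q_kf)&\le\min\{2\operatorname{Lip}(f),\ 4\|f\|_\infty/D_k\}.\end{aligned}$$
Moreover, $(Q_kf)_i$ depends only on differences of entries of $f$ within distance $D_{k-1}$ of $i$.

*Proof.* The values of $P_kf$ are convex combinations of entries of $f$, and its slopes have the form $(f_{j+D_k}-f_j)/D_k$. This gives the bounds on $P_k$. The grids are nested, so $(P_kf)_i$ and $(P_{k-1}f)_i$ are convex combinations of entries in one cell of length $D_{k-1}$ containing $i$. This gives the bound $D_{k-1}\operatorname{Lip}(f)$ and the last claim. The other bounds follow from the triangle inequality. ∎

The controller imposes the displacements
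$$w_i=-\Big(P_0F_0\,g+\sum_{k=1}^KQ_kF_k\,r\Big)_i,\qquad 2\le i\le N,\tag{10}$$
where $F_k$ is the filter (9) with parameters $(h_k,q_k,\nu_k)$ and mean delay $\lambda_k$. Since $q_k\ge2$, we have $w_i(0)=w_i(1)=0$, and $w_i(t+2)$ depends only on data up to time $t$. Hence (5) defines a causal input.

To choose the parameters, fix $\delta\in(0,1]$ and a speed guarantee
$$\gamma_1\ge\gamma_0:=\frac{512(3\sigma+\mu)}{\delta T}.$$
Put
$$\ell=\Big\lfloor\log\frac{\delta T\gamma_1}{48\sigma+16\mu}\Big\rfloor\ge5,\qquad \theta=\max\{1,\,2\ell-8-\lceil\log m\rceil\},\qquad \tau_*=\sqrt{\frac{m\mu}{\epsilon T}}.\tag{11}$$
Let $K$ be the least $k\ge1$ with $\theta2^{k-1}+3k+4\ge\ell$, and set
$$\begin{aligned}&D_k=2^{\,2\ell-\theta2^k-4k-8}&&(0\le k<K),\\ &h_k=2^{\,\ell-\theta2^{k-1}-3k-4},\quad \nu_k=2^k&&(1\le k<K),\\ &D_K=h_K=\nu_K=1,\\ &q_k=h_k+1&&(1\le k\le K),\\ &h_0=\lceil\tau_*\rceil,\quad q_0=2+\lfloor\delta\tau_*/4\rfloor,\quad \nu_0=\lceil2/\delta\rceil.\end{aligned}\tag{12}$$
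We have $D_0=\min\{2^{2\ell-9},2^{\lceil\log m\rceil}\}\ge2$. For $1\le k<K$, we have $h_k\ge2$ and $D_k=4^kh_k^2$. So all parameters are positive integers, and the $D_k$ are strictly decreasing powers of two.

> **Algorithm 1: Multiscale secure platooning** (vehicle $i$, time $t$)
>
> 1. **Initial setting:** Use the parameters (11)–(12).
> 2. **Communication:** Send $y_{i,i}(t)$, $y_{i-1,i}(t)$ (if $i\ge2$) and $w_i(t)$, and relay the data received earlier.
> 3. **Estimation:** Form the past values of $g$, and the past differences of entries of $r$, that enter $w_i(t+2)$.
> 4. **Control input:** If $i\ge2$, compute $w_i(t+2)$ by (10) and apply $u_i(t)$ from (5).

## IV. Performance Limits and Algorithm Performance

In this section, we first bound the performance of every algorithm, and then show that Algorithm 1 attains the spacing bound.

The two lower bounds hold for every communication range, in both the unknown and the identified case, and even if the initial state is known. In their proofs, the attacked receivers simply report zero.

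**Theorem 1.** Consider the system (1)–(2) under Assumptions 1–2. If an algorithm achieves $(\gamma_1,\gamma_2)$ with $\gamma_2<\infty$, then
$$\gamma_1\ge V_{b-1}-4\epsilon(1+2/T).$$

*Proof.* See Appendix B.

The next theorem is the main lower bound.

**Theorem 2.** Under Assumptions 1–2, there is a constant $C_1$, depending only on $T,\epsilon,\mu$, such that every algorithm achieving a finite pair $(\gamma_1,\gamma_2)$ satisfies
$$\gamma_2\ge2\mu\,\Lambda(b,R)-C_1.$$

*Proof.* See Appendix C.

The double logarithm arises as follows. On $D$ consecutive links without GPS, the process noise can change every gap by almost $2\mu$ unobserved. This takes on the order of $\sqrt D$ steps. Meanwhile, the speed guarantee lets the controller move the vehicles by only $O(\gamma_1\sqrt D)$ relative to each other. That is too little to undo an error created earlier on $D'\gg\gamma_1\sqrt D$ links. So errors add up over nested segments with $D\approx(D'/\gamma_1)^2$, and $\gamma_1^2/D$ is roughly squared at each stage.

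**Theorem 3.** Let Assumptions 1–2 hold and let $\delta\in(0,1]$. There is a constant $C_2$, depending only on $T,\epsilon,\mu,\delta$, with the following property. If
$$\gamma_1\ge\max\{(1+\delta)V_m,\ \gamma_0\},\qquad L\ge\min\{N-1,\ C_2(\gamma_1+N/\sqrt b)\},$$
then Algorithm 1 achieves $\big(\gamma_1,\ 2\mu\Lambda(b,R)+C_2\big)$. Both error bounds hold after a finite time that is independent of the initial state, the noise and the attack.

*Proof.* See Appendix D.

**Corollary 1.** Let Assumptions 1–2 hold and let $\delta\in(0,1]$. There are $b_0$ and $C$, depending only on $T,\epsilon,\mu,\delta$, such that for $N>b\ge b_0$,
$$\begin{aligned}&\Gamma(\gamma_1)=\infty&&\text{if }\gamma_1\le(1-\delta)V_b,\\ &|\Gamma(\gamma_1)-2\mu\Lambda(b,R)|\le C&&\text{if }\gamma_1\ge(1+\delta)V_m.\end{aligned}$$

*Proof.* For large $b$, we have $V_{b-1}-4\epsilon(1+2/T)>(1-\delta)V_b$ and $V_m\ge\gamma_0$. Apply Theorems 1–3. ∎

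We note three consequences as $b\to\infty$.

*Order-optimal speed.* Fix $R>1$ in the identified case, or $R>\sqrt2$ in the unknown case. Then, uniformly in $N$,
$$\Gamma(RV_b)=2\mu\log\log b+O(1).$$
Hence a perfect detector lowers the least feasible speed error by a factor of at most $\sqrt2+o(1)$. For fixed $R>\sqrt2$, it lowers the optimal spacing error by at most a constant.

*Bounded spacing.* The quantity $\Gamma(\gamma_1)$ stays bounded if and only if $\gamma_1\ge b^{1/2+\alpha}$ for some $\alpha>0$ and all large $b$.

*No GPS.* For $b=N-1$, we have $m=b$, and $r$ can replace $g$ in (10) because $\|e^r\|_\infty\le(N-1)\mu$. So Corollary 1 with $b=m=N-1$ also describes platoons that use only relative measurements.

Theorem 3 needs a longer range than [1] provides. This is unavoidable, by a standard propagation argument (cf. [4]). Give the leader the speed noise $+\epsilon$ or $-\epsilon$ from time $t$ on. The difference spreads by at most $L+1$ places per step, one through sensing and $L$ through communication. At time $t+k$ with $k=\lceil(N-1)/(L+1)\rceil$, the two runs have the same $v_N$, while their values of $v_1$ differ by $2\epsilon k$. Keeping the worse run and repeating gives $\gamma_1\ge\epsilon(N-1)/(L+1)$. So the range $O(N/\sqrt b)$ in Theorem 3 has optimal order when $\gamma_1=O(\sqrt b)$.

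## V. Numerical Example

The figures here are evaluations of the formulas, not simulations. Take $T=1$ and $\epsilon=\mu=0.1$, as in [1], so that $V_b=0.4\sqrt b$. For $b=101$, Theorem 1 excludes every speed guarantee below $2.8$.

The spacing law grows very slowly. For $R=2$, $\Lambda$ equals $1.58$, $2.32$ and $3.17$ at $b=2^4$, $2^8$ and $2^{16}$. We have not optimized the additive constants, and they dominate at these sizes. Theorems 2 and 3 are therefore statements about scaling in $b$. For $b=1$, they give only constants.

## VI. Conclusion

This paper determined, up to an additive constant, the best spacing error compatible with a given speed error under $b$ attacked GPS receivers. The result holds for large $b$, unconstrained inputs, sufficient communication range, and speed guarantees above $(1+\delta)V_m$. Below $(1-\delta)V_b$, bounded spacing is impossible. When the attacked vehicles are unknown, these two thresholds can differ by a factor $\sqrt2$, and the behavior between them remains open.

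## Appendix

### A. Proof of Lemma 2

For 1), we have $|Mf|\le E$. The sum in $\nabla Mf$ telescopes, so $|\nabla Mf|\le2E/h$. The filter $F$ combines two shifts of $M$ with coefficients whose absolute values sum to $1+1/\nu$.

For 2), write
$$f(t)-Mf(t)=\frac1h\sum_{j=0}^{h-1}\sum_{l=1}^{q+j}\nabla f(t-l),$$
$$Ff(t)-Mf(t)=\frac1{2\nu h}\sum_{j=0}^{h-1}\ \sum_{l=q+j+1}^{q+j+2\nu\lambda}\nabla f(t-l).$$
Each right-hand side is $\lambda$ times a convex combination of values $\nabla f(t-l)$ with $1\le l\le4\nu\lambda$. By (6),
$$|f-Ff|\le\lambda(8\epsilon T\nu\lambda+4\epsilon)\le4\sigma\nu\lambda^2.$$
Next,
$$\nabla(f-Ff)(t)=\big[\nabla f(t)-M\nabla f(t)\big]-\frac{M\nabla f(t)-M\nabla f(t-2\nu\lambda)}{2\nu}.$$
By (6), each of the two terms has absolute value at most $2\epsilon T\lambda+4\epsilon$. ∎

### B. Proof of Theorem 1

This proof and the next use Lemma 4 of Appendix E. In all the runs they construct, the GPS noise is zero and the attacked receivers report zero.

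Let $\beta=\lfloor b/2\rfloor$ and $\tau=\lfloor\sqrt{2\beta\mu/(\epsilon T)}-2/T\rfloor$. Since $2\beta\ge b-1$, it suffices to prove $\gamma_1\ge4\epsilon\tau$. We may assume $\tau\ge1$. Then $\beta\ge1$ and
$$\epsilon T\tau^2+4\epsilon\tau\le2\beta\mu.\tag{13}$$

Let $\mathcal A$ consist of the first $\beta$ and the last $\beta$ vehicles, and put
$$\psi_i=\frac{(i-N+\beta)_+-(\beta+1-i)_+}{\beta},\qquad \mu'=\mu-\frac{2\epsilon\tau}{\beta}\ge0.$$
Since $2\beta\le N-1$, the sequence $\psi$ rises from $\psi_1=-1$ to $\psi_N=1$ with increments $0$ or $1/\beta$. It vanishes outside $\mathcal A$.

Take any finite run and any $\eta>0$. Continue the run forever with process noise $n_i=[0,-\epsilon\psi_i]^T$ and relative noise $[\mu',0]^T$ on all links. Because $\gamma_2<\infty$, the difference $s_N-s_1$ stays bounded. Its increments are $T(v_N-v_1)$, so $v_N-v_1\ge-\eta$ at arbitrarily late times. Choose such a time $t_0+\tau$, with $t_0$ after the end of the given run.

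Apply Lemma 4 with $\varphi=2\epsilon\psi$ and $\omega=2\epsilon/\beta$. Condition (19) follows from (13) and the definition of $\mu'$. The new process noise $[0,\epsilon\psi_i]^T$ is admissible. We obtain an extension of the given run with
$$v_N(t_0+\tau)-v_1(t_0+\tau)\ge4\epsilon\tau-\eta.$$
Repeating the extension with $\eta\to0$ gives one infinite run with $\limsup(v_N-v_1)\ge4\epsilon\tau$. ∎

### C. Proof of Theorem 2

The symbols $\ell$, $K$ and $D_k$ are defined afresh in this proof.

*Step 1: scales.* Let
$$c=\Big\lceil\max\Big\{\frac4T,\ 2\sqrt{\frac{\mu}{\epsilon T}}\Big\}\Big\rceil,\qquad j_0=\Big\lfloor\frac{\log b}2\Big\rfloor.$$
Let $\ell$ be the least integer $\ell\ge j_0$ such that
$$W:=\frac{\mu2^\ell}{4cT}>\gamma_1.$$
Put $\kappa=\ell-j_0+2\ge2$ and $j_k=\ell+k+2-\kappa2^k$. This agrees with $j_0$ at $k=0$. The integers $j_k$ strictly decrease and satisfy
$$2j_{k-1}-j_k=\ell+k.\tag{14}$$
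Let $K$ be the largest $k\ge0$ with $j_k\ge0$. For $0\le k\le K$, put
$$D_k=4^{j_k},\qquad \tau_k=c\,2^{j_k}+1,\qquad \mu_k=\mu(1-2^{-j_k}).$$

Let $\mathcal A$ consist of the last $b$ vehicles. We prove the following.

*Claim.* Every finite run has a finite extension in which, at some later time, either a speed error exceeds $W$ or a spacing error is at least $2\mu K-5\mu$ in absolute value.

*Step 2: nested segments.* For a segment $I=\{i,\dots,i+D\}$, let
$$S_I(t)=\frac{s_{i+D}(t)-s_i(t)}{D}$$
be the mean spacing error of its $D$ links. Let $I_0=\{N-D_0,\dots,N\}$, which is a valid segment because $D_0\le b\le N-1$.

Extend the given run by one step, to a time $t_0$. We may assume $S_{I_0}(t_0)\ge0$. Otherwise, reverse the signs of $S_I$ and of all noise chosen below.

Suppose that the run up to $t_{k-1}$ and a segment $I_{k-1}\subseteq I_0$ with $D_{k-1}$ links have been constructed, where $1\le k\le K$. Continue the run up to $t_k=t_{k-1}+\tau_k$ with zero process noise and with relative noise $[\mu_k,0]^T$ on all links.

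If a speed error exceeds $W$ during $[t_{k-1},t_k]$, the claim holds. Otherwise, any two speeds differ by at most $2W$ in this period. By (14), $S_{I_{k-1}}$ then changes by at most
$$\frac{2WT\tau_k}{D_{k-1}}\le4cTW\,2^{\,j_k-2j_{k-1}}=\mu2^{-k}.$$
Split the links of $I_{k-1}$ into consecutive segments of $D_k$ links. By averaging, one of them, $I_k=\{i_k,\dots,i_k+D_k\}$, satisfies
$$S_{I_k}(t_k)\ge S_{I_{k-1}}(t_{k-1})-\mu2^{-k}.$$

*Step 3: hidden acceleration.* Let
$$\omega=\frac{4\mu_k}{T\tau_k(\tau_k-1)},\qquad \varphi_i=\omega\min\{D_k,\,(i-i_k)_+\}.$$
Since $i_k\ge N-b$, the sequence $\varphi$ vanishes outside $\mathcal A$. By the choice of $c$,
$$0\le\varphi_i\le\frac{4\mu}{Tc^2}\le\epsilon,\qquad \frac{\omega T\tau_k(\tau_k-1)}2=2\mu_k,\qquad \omega\tau_k\le\mu2^{-j_k}=\mu-\mu_k.$$
So Lemma 4 applies on $[t_{k-1},t_k]$ with $\mu'=\mu_k$. It gives a run that is unchanged up to $t_{k-1}$, and in which every spacing error in $I_k$ is larger by $2\mu_k$ at time $t_k$. We keep this new run. It satisfies
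$$S_{I_k}(t_k)\ge S_{I_{k-1}}(t_{k-1})+2\mu-2\mu2^{-j_k}-\mu2^{-k}.\tag{15}$$

The $j_k$ are distinct nonnegative integers, so $\sum_k2^{-j_k}\le2$. If all $K$ stages are completed, summing (15) gives $S_{I_K}(t_K)\ge2\mu K-5\mu$. Some link of $I_K$ has at least this error, which proves the claim.

Apply the claim repeatedly to obtain an infinite run. Since $W>\gamma_1$, speed errors exceed $W$ at only finitely many times in this run. The other alternative therefore occurs infinitely often, and
$$\gamma_2\ge2\mu K-5\mu.$$

*Step 4: number of stages.* From $j_{K+1}\le-1$ we get $\kappa2^{K+1}\ge\ell+4=\kappa+j_0+2$. Hence
$$K\ge\log\Big(1+\frac{\log b}{2\kappa}\Big)-1.$$
By minimality, $2^\ell\le\max\{2^{j_0},\,8cT\gamma_1/\mu\}$. Since $2^{j_0}>\sqrt b/2$ and $\gamma_1=RV_b$,
$$\kappa\le2+\log\max\big\{1,\ 64cR\sqrt{\epsilon T/\mu}\big\}\le C'\log(2+R),$$
where $C'\ge1$ depends only on $T,\epsilon,\mu$. Thus $K\ge\Lambda(b,R)-\log(2C')-1$, and the theorem follows. ∎

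### D. Proof of Theorem 3

Implied constants in this proof depend only on $T,\epsilon,\mu,\delta$. Let $t\ge\max_k4\nu_k\lambda_k$, and define
$$p^{(0)}=P_0(\xi-F_0\xi-F_0e^g),\qquad p^{(k)}=Q_k(\xi-F_k\xi-F_ke^r),\qquad p=\sum_{k=0}^Kp^{(k)}.$$
By (10), $p_i=\xi_i+w_i=s_i-s_1$ for $2\le i\le N$. Also $p_1=0$, because $\xi_1=g_1=0$ and index 1 lies on every grid. So the spacing errors are at most $\operatorname{Lip}(p)$, and (1) gives
$$T|v_i-v_1|\le\|\nabla p\|_\infty+2\epsilon.$$

*Step 1: levels $k\ge1$.* Here $\lambda_k\le2h_k$. Apply Lemma 2 to the entries of $\xi$ and to the differences of adjacent entries of $e^r$. By (6) and (8),
$$\begin{aligned}\|\xi-F_k\xi\|_\infty&\le16\sigma\nu_kh_k^2,&\|\nabla(\xi-F_k\xi)\|_\infty&\le4\sigma h_k,\\ \operatorname{Lip}(F_ke^r)&\le(1+1/\nu_k)\mu,&\operatorname{Lip}(\nabla F_ke^r)&\le4\mu/h_k.\end{aligned}$$
Lemma 3 then yields
$$\begin{aligned}\operatorname{Lip}(p^{(k)})&\le2\mu+\frac{2\mu}{\nu_k}+\frac{64\sigma\nu_kh_k^2}{D_k},\\ \|\nabla p^{(k)}\|_\infty&\le8\sigma h_k+\frac{4\mu D_{k-1}}{h_k}.\end{aligned}\tag{16}$$

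By (12), both $1/\nu_k$ and $\nu_kh_k^2/D_k$ equal $2^{-k}$ for $k<K$, and both equal $1$ for $k=K$. Moreover,
$$D_{k-1}/h_k\le2^{\ell-k},\qquad h_k\le2^{\ell-k},\qquad 1\le k\le K.\tag{17}$$
For $k<K$, this is immediate from (12). For $k=K$, the definition of $K$ gives
$$1\le D_{K-1}=2^{\ell-K}\,2^{\,\ell-\theta2^{K-1}-3K-4}\le2^{\ell-K}.$$
Summing (16), we obtain
$$\sum_{k=1}^K\operatorname{Lip}(p^{(k)})\le2\mu K+4\mu+128\sigma,\qquad \sum_{k=1}^K\|\nabla p^{(k)}\|_\infty\le(8\sigma+4\mu)2^\ell.\tag{18}$$

*Step 2: speed error.* By (11)–(12),
$$\lambda_0\le2+(1+\delta/2)\frac{\tau_*}2,\qquad \frac{2m\mu}{h_0}\le2\epsilon T\tau_*,\qquad V_m=4\epsilon\tau_*.$$
Lemmas 2 and 3, together with (8), give
$$\|\nabla p^{(0)}\|_\infty\le4\epsilon T\lambda_0+8\epsilon+(1+\delta/2)\frac{2m\mu}{h_0}\le(1+\delta/2)TV_m+8\epsilon T+8\epsilon.$$
Since $8\epsilon T+10\epsilon\le4\sigma$, it follows from (18) and (11) that
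$$|v_i-v_1|\le(1+\delta/2)V_m+\frac{(12\sigma+4\mu)2^\ell}{T}\le\Big(\frac{1+\delta/2}{1+\delta}+\frac\delta4\Big)\gamma_1\le\gamma_1.$$

*Step 3: spacing error.* By Lemmas 2 and 3,
$$\operatorname{Lip}(p^{(0)})\le\frac{8\sigma\nu_0\lambda_0^2+4m\mu}{D_0}.$$
The numerator is $O(m)$. Since $\gamma_1\ge V_m$, (11) gives $m=O(4^\ell)$. As $D_0\ge\min\{4^\ell/512,\,m\}$, we get $\operatorname{Lip}(p^{(0)})=O(1)$. Hence $\operatorname{Lip}(p)\le2\mu K+O(1)$.

It remains to bound $K$. From (11), $R\ge1$ and $b\le m\le4b$,
$$\ell=\log R+\tfrac12\log b+O(1),\qquad \theta=2\log R+O(1).$$
Because $\theta\ge1$, this implies $\log(2+R)=O(\theta)$, and so
$$\frac\ell\theta=O\Big(1+\frac{\log b}{\log(2+R)}\Big).$$
By the minimality of $K$, either $K=1$ or $\theta2^{K-2}<\ell$. In both cases, $K\le\Lambda(b,R)+O(1)$.

*Step 4: communication.* At time $t$, level $k$ of $w_i(t+2)$ uses measurements and displacements from times up to $t+2-q_k$. Such data have arrived from all vehicles within distance $L(q_k-1)$.

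For $k\ge1$, Lemma 3 and (7) show that only vehicles within distance $D_{k-1}$ are involved. By (17) and $q_k-1=h_k$, the range $L\ge2^\ell$ suffices. Level 0 involves all vehicles, and $q_0-1\ge\delta\tau_*/4$, so $L\ge4N/(\delta\tau_*)$ suffices. These two thresholds are $O(\gamma_1)$ and $O(N/\sqrt b)$. The range $N-1$ always suffices. ∎

### E. Useful lemma

**Lemma 4.** Let $\varphi\in\mathbb R^N$ vanish outside $\mathcal A$ and satisfy $0\le\varphi_i-\varphi_{i-1}\le\omega$. Let the integer $\tau\ge1$ and $\mu'\in[0,\mu]$ satisfy
$$\frac{\omega T\tau(\tau-1)}2\le2\mu',\qquad \omega\tau\le\mu-\mu'.\tag{19}$$
Consider a run of any algorithm in which $d_{i-1,i}(t)=[\mu',0]^T$ for all links and for $t_0<t\le t_0+\tau$. Suppose that $n_i'(t)=n_i(t)+[0,\varphi_i]^T$ has norm at most $\epsilon$ for all $i$ and $t_0\le t<t_0+\tau$.

Then there is a run that coincides with the given one up to $t_0$, has the same measurements up to $t_0+\tau$, and has the states
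$$x_i'(t_0+l)=x_i(t_0+l)+\varphi_i\begin{pmatrix}Tl(l-1)/2\\ l\end{pmatrix},\qquad 0\le l\le\tau.\tag{20}$$
The same holds with $-\varphi$ in place of $\varphi$ in $n_i'$ and (20), if the relative noise is $[-\mu',0]^T$.

*Proof.* The states (20) satisfy (1) with the noise $n_i'$ and the original inputs. Define the new relative noise by
$$d'_{i-1,i}(t_0+l)=\begin{pmatrix}\mu'\\0\end{pmatrix}-(\varphi_i-\varphi_{i-1})\begin{pmatrix}Tl(l-1)/2\\ l\end{pmatrix},\qquad 1\le l\le\tau.$$
This leaves the relative measurements unchanged. By (19), its first entry lies in $[-\mu',\mu']$ and its second entry has absolute value at most $\mu-\mu'$. So its norm is at most $\mu$.

Vehicles outside $\mathcal A$ have unchanged states, and hence unchanged GPS measurements. For $i\in\mathcal A$, the attack signal $a_i'=a_i-(x_i'-x_i)$ leaves the GPS measurement unchanged. All measurements thus agree, so the algorithm does produce the original inputs. The statement with reversed signs is proved in the same way. ∎
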